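# Limits of Low-Complexity Proactive Caching When Content Generation Has Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proactive caching model of Somuyiwa, György and Gündüz, in which contents with finite lifetimes are pushed to a finite cache before the user requests them. Download costs and user accesses are i.i.d., while contents are generated by a bounded stationary process independent of both. We measure a policy by the energy it saves over reactive downloading. We show that no policy, even one that knows all future contents, saves more than $O(\Lambda)$ times as much as the best longest lifetime in–shortest lifetime out (LISO) policy, where
$$\Lambda=\min\{S,\ \log 2H,\ \log(2/\sigma)\}.$$
Here $S$ is the number of states of the content generator, $H$ is the smaller of the maximum lifetime and the mean time between accesses, and $\sigma$ is the fraction of the reactive energy that an optimal policy saves. This order is tight for every cache capacity, even if LISO is replaced by its extension with linear function approximation (LFA). For caches holding at least two contents, we also construct generators for which LFA saves $\Omega(\log H)$ times as much as LISO, the largest possible order in $H$. If the channel has memory, no bound in terms of $\Lambda$ holds.

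**Index Terms:** Proactive content caching, threshold policies, Markov-modulated arrivals, prophet inequalities, lower bounds.

## I. INTRODUCTION

The energy needed to deliver a content over a wireless link depends strongly on when it is sent. A device with spare memory can exploit this by fetching contents while the channel is good, ahead of the user's requests. In a social network feed, however, contents soon lose their relevance. An early download may never be consumed, and it occupies space that a later content could have used.

Proactive caching with demands and channel conditions known in advance is studied in [4], [5]. Somuyiwa, György and Gündüz [1]–[3] introduced a stochastic model with random lifetimes, accesses and download costs. They showed that the optimal policy has a threshold structure, with thresholds indexed by a very large state space. They then proposed two compact representations. LISO has one threshold for each pair of lifetimes that may be swapped, and LFA lets this threshold depend linearly on the cache contents. Content-dependent demand probabilities are added in [6], and value function bounds for caching files of limited lifetime at helper nodes are derived in [7].

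The evidence in [1] for LISO and LFA is numerical. Both come close to two lower bounds in simulations, and the advantage of LFA grows from about 0.75% to about 2% when memory is added to the lifetimes and the channel. This leaves open how large the advantage can become, and how much a richer representation could add. We are not aware of a published worst-case guarantee for either policy.

In this paper, we answer both questions up to constant factors when the memory lies in the content generator. Our results concern the energy *saved* relative to reactive downloading, and they assume i.i.d. costs and accesses. We prove the following.

- No policy saves more than $O(\Lambda)$ times as much as the best LISO policy, even with non-causal knowledge of the contents (Theorem 1). The factor does not depend on the cache capacity or on the number of contents per slot, and it is bounded uniformly over cost distributions. In particular, it is an absolute constant for a two-state generator such as that of [1].
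- For every cache capacity, the optimal causal policy can save $\Omega(\Lambda)$ times as much as every LFA policy (Theorem 2 and Corollary 2). The three terms of $\Lambda$ are matched simultaneously. Adding further features of the cache does not help.
- For $B\ge2$ cache cells, LFA can save $\Omega(\log H)$ times as much as every LISO policy (Theorem 3).
- The assumption on the channel cannot be dropped (Section IV-D).

Several of our tools have a long history. The hindsight bound is an information relaxation in the sense of [8]. Splitting a gain into a fixed charge and a surplus is the standard method for prophet inequalities [9], [10]. Its robustness to extra arrivals, which we need for contents from other generator states, was observed in [11]. Prophet inequalities for Markov-modulated requests are studied in [12], and constant-factor policies for reusable resources with independent arrivals in [13]. Logarithmic ratios obtained by classifying requests appear in online interval scheduling and call control [14], [15]. Our examples build on the classical chain of exponentially growing and exponentially unlikely rewards; see [16].

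These results do not apply directly here. Contents can wait for a better channel, all of them see the same random cost, and the optimum may evict. Moreover, LISO observes neither the generator state nor the number of free cells. Our main tool, Lemma 2, handles these features together.

## II. SYSTEM MODEL

Time is slotted. Content $i$ is generated in slot $r_i$ and is relevant up to and including slot $d_i$. Its *residual* in slot $t$ is $d_i-t$, one less than its remaining lifetime. The cache has $B$ cells, each holding one content, and expired contents leave automatically.

When the user accesses the system, every relevant content outside the cache is downloaded, and all relevant contents are consumed and removed. In any other slot, the cache manager may download contents into the cache and evict others. Each download in slot $t$ costs $C_t$. The following three processes are independent.

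*1) User Access Model:* An access occurs independently in each slot with probability $p\in(0,1)$. We write $\beta=1-p$.

*2) Content Generation Model:* The batches of contents generated in successive slots form a stationary process. Batch sizes are bounded, and lifetimes are at most $K$.

The generator *has $S$ states* if there is a stationary Markov chain $X_t$ on $S$ states such that, given the chain, the batches are independent and the law of batch $t$ depends only on $X_t$. We put $S=\infty$ if there is no such chain. The main model of [1] has $S=1$, and its generator with memory has $S=2$.

*3) Channel Model:* The costs $C_t$ are i.i.d., positive and bounded, with continuous distribution function $F$ and mean $m$.

*4) Policies:* As in [1], sort the cells by increasing remaining lifetime $l$, with $l=0$ for an empty cell. Pair them with the $B$ longest-lived contents outside the cache, sorted by decreasing remaining lifetime $L$. A pair with $l<L$ is swapped if $C_t\le\mathcal T(l|L)$. Our results hold whether or not the scan stops at the first pair that fails.

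For LISO, $\mathcal T(l|L)$ is a constant. For LFA, it is a linear function of $\phi(0),\dots,\phi(K)$, where $\phi(l)$ is the fraction of cells with remaining lifetime $l$ at the start of the slot.

Let $\rho_0>0$ be the long-term average cost of reactive downloading. The *saving* of a policy with average cost $\rho$ is $(\rho_0-\rho)/p$, the energy saved per access. The suprema of the saving over four classes of policies satisfy
$$G_{\rm LISO}\le G_{\rm LFA}\le G_{\rm opt}\le G_{\rm NC}.$$
Here $G_{\rm opt}$ refers to all causal policies. The class for $G_{\rm NC}$ may also use non-causal knowledge of the entire content process, but remains causal in the costs and accesses. Finally, let
$$H=\min\{K,1/p\},\qquad \sigma=pG_{\rm opt}/\rho_0,\qquad \Lambda=\min\{S,\log 2H,\log(2/\sigma)\}.$$
Logarithms are to base two, and we abbreviate $G=G_{\rm LISO}$.

## III. A LOWER BOUND ON THE ENERGY COST

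We first bound the saving of every policy by the value of an offline scheduling problem. We then introduce a two-parameter family of LISO policies and show that one of them collects a fraction $\Omega(1/\Lambda)$ of this value.

### A. A hindsight bound

Accesses split time into cycles. Consider the cycle that follows an access in slot $0$, and the contents generated from slot $1$ on. Keeping a relevant content for $n$ further slots avoids an expected cost of
$$v_n=m(1-\beta^n)=pm\sum_{k=0}^{n-1}\beta^k .$$
We use the conventions $\beta^\infty=0$ and $v_\infty=m$.

**Definition 1 (Schedule).** A *reservation* $I=(i,t,e)$ consists of a content $i$ and slots $r_i\le t<e\le d_i$. It is *active* in slots $t,\dots,e-1$. Its *profit* is $\pi(I)=v_{e-t}-C_t$, and its *weight* is $\beta^t\pi(I)$. A *schedule* is a set of reservations, each placed on one of $B$ tracks, such that reservations active in a common slot have different contents and different tracks.

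The weight of a reservation is at most
$$\beta^tv_{e-t}=pm\sum_{s=t}^{e-1}\beta^s. \tag{1}$$
Let $V(\mathcal A)$ be the largest total weight of a schedule that uses only contents in $\mathcal A$, chosen with knowledge of all contents and costs. The maximum is attained, because finitely many reservations start in each slot and the weights decay geometrically. We always take maximizers whose profits are all positive.

The function $V$ is monotone and subadditive. It is additive over sets of contents that are relevant in disjoint periods. Let $P$ be the expectation of $V$ for the set of all contents. By (1), $P\le Bm$.

**Lemma 1.** $G_{\rm NC}\le P$.

*Proof.* Consider the actions that a policy takes in the cycle if no further access occurs. Suppose it downloads $i$ in slot $t$, and $i$ is in the cache at the start of slots $t+1,\dots,e$. The download is paid for with probability $\beta^t$. It avoids the cost $C_s$ if the next access is in slot $s\in\{t+1,\dots,e\}$, which has probability $p\beta^{s-1}$.

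The cache at the start of slot $s$ is independent of $C_s$, so we may replace $C_s$ by $m$ in expectation. The contribution is then $\beta^t(v_{e-t}-C_t)$. Downloads with $e=t$ only lose energy, and the others form a schedule whose tracks are the cells. Hence the expected saving in the cycle is at most $P$.

Each slot opens a cycle with probability $p$, independently of the contents, the costs and the later accesses. The claim follows by stationarity, since the cycle that crosses a finite horizon contributes a bounded term. ∎

### B. A family of LISO policies

Fix a *surcharge* $\tau\ge0$ and a *cap* $c\in(0,\infty]$. Starting from $a_0=0$, define
$$\theta_n=v_n-\tau-a_n,\qquad \psi_n(y)=(\theta_n-y)^+\,\mathbb I_{\{y\le c\}},$$
$$u_n=\mathbb E[\psi_n(C_1)],\qquad z_n=a_n+u_n,\qquad a_{n+1}=\beta z_n .$$
Then $u_0=0$, and $z_n=\sum_{k=0}^{n-1}\beta^ku_{n-k}$. For $\tau=0$ and $c=\infty$, the $\theta_n$ are the unlimited-capacity thresholds of [1].

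Since $v_{n+1}=pm+\beta v_n$, we have $\theta_{n+1}=p(m-\tau)+\beta(\theta_n-u_n)$. The right-hand side is a nondecreasing function of $\theta_n$, and $\theta_1>\theta_0$. Hence $\theta_n$ and $\psi_n(y)$ are nondecreasing in $n$.

For finite $y\in(0,c]$ we have $u_n\ge F(y)(\theta_n-y)$, and therefore
$$z_n\ge(1-F(y))\,\beta z_{n-1}+F(y)(v_n-\tau-y). \tag{2}$$

*Policy $(\tau,c)$* is the LISO policy with $\mathcal T(l|L)=\min\{c,\theta_{L-1}^+\}$ for $l\in\{0,1\}$, and with zero thresholds otherwise. It never evicts a content with positive residual. Whenever it downloads a content, it also downloads every outside content that lives longer.

Run this policy in the cycle with no further access. Let $t_j$ be the slot in which it downloads content $j$, and put $n_j=d_j-t_j$. By the calculation in Lemma 1, its saving is
$$g=\mathbb E\sum_j\beta^{t_j}(v_{n_j}-C_{t_j})=\tau D+Y+Z\le G,$$
where
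$$D=\mathbb E\sum_j\beta^{t_j},\qquad Y=\mathbb E\sum_j\beta^{t_j}a_{n_j},\qquad Z=\mathbb E\sum_j\beta^{t_j}\psi_{n_j}(C_{t_j}).$$

### C. Comparing a schedule with a policy

Take any schedule, which may depend on all contents and costs. Match its tracks to the cells by an independent, uniformly random bijection.

**Definition 2 (Obstruction).** A content $j$ downloaded by policy $(\tau,c)$ *obstructs* the reservation $I=(i,t,e)$ if the cell of $j$ is matched to the track of $I$ and
$$t_j<r_i\le t<d_j<e .$$

Two facts follow directly.

- **(O1)** Content $j$ obstructs at most one reservation, namely the one active in slot $d_j$ on the matched track. This reservation has $\beta^t\le\beta^{t_j}$.
- **(O2)** Suppose all profits are positive. Averaged over the bijection, the weight obstructed by $j$ is at most $1/B$ times the total weight of the reservations whose contents satisfy $t_j<r_i<d_j<d_i$.

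Define the *score* of $I$ as $\chi(I)=\psi_{e-t}(C_t)+z_{e-t}\ge0$. Since $z_n\ge a_n$,
$$\chi(I)\ge\pi(I)-\tau\quad\text{whenever }C_t\le c. \tag{3}$$

**Lemma 2.** For every schedule,
$$\mathbb E\sum_{I\ \text{not obstructed}}\beta^t\chi(I)\le4(g-\tau D).$$

*Proof.* Let $\mathcal I_s=\{j:t_j<s<d_j\}$. In slot $s$, call the $f_s=B-|\mathcal I_s|$ cells that hold no member of $\mathcal I_s$ *free*. Let $\mathcal O_s$ consist of the $f_s$ longest-lived outside contents, or of all of them if there are fewer. Put
$$W_s(y)=\sum_{i\in\mathcal O_s}\psi_{d_i-s}(y)+2\sum_{j\in\mathcal I_s}\psi_{d_j-s}(y).$$
The sets $\mathcal I_s$ and $\mathcal O_s$ are independent of $C_s$, and $\sum_{s=t_j+1}^{d_j-1}\beta^su_{d_j-s}=\beta^{t_j}a_{n_j}$. Therefore
$$\mathbb E\sum_s\beta^sW_s(C_s)=\mathbb E\sum_s\beta^s\!\int W_s\,dF=Z+2Y. \tag{4}$$

We claim that, for every $s$ and $y$,
$$\sum_{I\ \text{not obstructed, active in }s}\psi_{e-s}(y)\le W_s(y). \tag{5}$$
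Each reservation $I=(i,t,e)$ in this sum falls into one of three cases.

1. *Content $i$ is in $\mathcal I_s$.* Its term is at most $\psi_{d_i-s}(y)$. Active reservations have different contents, so each member of $\mathcal I_s$ is used at most once in this way.
2. *Content $i$ is not in $\mathcal I_s$, and the matched cell holds $j\in\mathcal I_s$.* We show that $d_j\ge e$. Suppose $d_j<e$. If $r_i\le t_j$, then $i$ was relevant in slot $t_j$ and outlives $j$. It would have been downloaded no later than $j$, so $i\in\mathcal I_s$, a contradiction. If $r_i>t_j$, then $j$ obstructs $I$, again a contradiction. Thus the term is at most $\psi_{d_j-s}(y)$. Each $j$ is used at most once, since its cell is matched to one track.
3. *Content $i$ is not in $\mathcal I_s$, and the matched cell is free.* These reservations involve at most $f_s$ different outside contents. Their terms sum to at most $\sum_{i\in\mathcal O_s}\psi_{d_i-s}(y)$.

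This proves (5). Now
$$\beta^t\chi(I)=\beta^t\psi_{e-t}(C_t)+\sum_{s=t}^{e-1}\beta^su_{e-s}.$$
Apply (5) at $y=C_s$ to the first terms, and integrate (5) against $F$ for the second terms. By (4), the expected total is at most $2(Z+2Y)\le4(Y+Z)$. ∎

**Corollary 1.** For policy $(\tau,\infty)$ and every schedule,
$$\mathbb E\sum_I\beta^t\min\{\chi(I),4\tau\}\le4G. \tag{6}$$
Moreover, for any fixed $y>0$, the reservations with profit in $(y,2y]$ have expected total weight at most $8G$.

*Proof.* By (O1), obstructed reservations contribute at most $4\tau D$ to (6), and Lemma 2 covers the rest. For the second claim, take $\tau=y/2$. By (3), each such reservation has $\min\{\chi(I),4\tau\}\ge\pi(I)/2$. ∎

Profits can be arbitrarily small, so Corollary 1 alone gives no finite ratio. The next lemma deals with infinitely many profit ranges at once.

For $h\in\mathbb N\cup\{\infty\}$, call a content *short* if $d_i-r_i<h$, and *long* otherwise. Put $\ell=\sum_{s=0}^{2h-1}\beta^s$. Given $c$, write $q=F(c)$. A reservation of a short content is *easy* if
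$$C_t\le c\qquad\text{or}\qquad\pi(I)\le q(v_{e-t}-c).$$

**Lemma 3.** Suppose that $q\ell\le1/2$, and that $h\ge K$ or $v_h\ge2c$. In any schedule with positive profits, the easy reservations have expected total weight at most $6G+P/2$.

*Proof.* Use policy $(0,c)$ and keep only the easy reservations. By (2) and (3), they satisfy $\pi(I)\le\chi(I)$. Those that are not obstructed therefore contribute at most $4g$.

Suppose $j$ has $n_j\ge h$. Then $h<K$, so $v_h\ge2c$. The reservation obstructed by $j$ has profit at most $v_h\le2(v_{n_j}-C_{t_j})$. By (O1), all such reservations contribute at most $2g$.

Now suppose $n_j<h$. Let $\mathcal A_t$ be the set of short contents generated in slots $t+1,\dots,t+h$. By (O2), the weight obstructed by $j$ averages at most $V(\mathcal A_{t_j})/B$. In slot $t$ the policy makes at most $B$ downloads, and only if $C_t\le c$. Also, $V(\mathcal A_t)$ is independent of $C_t$. By stationarity, the total contribution is at most
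$$\sum_{t\ge1}q\,\mathbb E V(\mathcal A_t)\le\frac qp\,\mathbb EV(\mathcal A_0).$$
The sets $\mathcal A_0,\mathcal A_{2h},\mathcal A_{4h},\dots$ are relevant in disjoint periods. Hence $\mathbb EV(\mathcal A_0)\le(1-\beta^{2h})P=p\ell P$, which also holds for $h=\infty$. The contribution is at most $q\ell P\le P/2$. ∎

### D. The largest possible gain over LISO

Two parts of the main theorem use a time scale determined by the channel. Choose $c$ with $F(c)\max\{c,pm\}=pm/120$, which is possible by continuity. Put
$$w=\max\{c,pm\},\qquad b=2\left\lceil\frac{4w}{pm}\right\rceil,\qquad h=\begin{cases}3b,&pb\le1/2,\\ \infty,&\text{otherwise.}\end{cases} \tag{7}$$
The following lemma is proved in the Appendix.

**Lemma 4.** The parameters (7) satisfy the hypotheses of Lemma 3, and $v_h\le30w$ and $v_{3h}\le90w$. In any schedule, the reservations of long contents have expected total weight at most $5160\,G$.

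**Theorem 1.** In the model of Section II,

1. $G_{\rm NC}\le(48\log H+108)\,G_{\rm LISO}$;
2. $G_{\rm NC}\le(32\lceil\log(120/\sigma)\rceil+20664)\,G_{\rm LISO}$, if $\sigma>0$;
3. $G_{\rm NC}\le(720S+10332)\,G_{\rm LISO}$, if $S<\infty$.

Consequently, there is an absolute constant $A$ such that every policy that is causal in the costs and accesses has average cost at least $\rho_0-A\Lambda\,p\,G_{\rm LISO}$.

*Proof.* By Lemma 1, it suffices to bound $P$. Fix a schedule of maximum weight.

*Part 1.* Take $h=K$, so that every content is short, and choose $c$ with $q=1/(2\ell)$. Since $\ell\le2H$, we have $q\ge1/(4H)$. A reservation of length $n=e-t$ that is not easy satisfies
$$0<q(v_n-c)<\pi(I)<v_n-c .$$
If such reservations can occur, let $n_0$ be the least $n$ with $v_n>c$. Put $y_0=v_{n_0}-c$ and $y_1=v_{n_0+1}-c$. For $n_0<n<K$,
$$y_1\le v_n-c=y_0+(y_1-y_0)\sum_{k=0}^{n-n_0-1}\beta^k\le Hy_1 .$$
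The profits of these reservations thus lie in $(qy_0,y_0]\cup(qy_1,Hy_1]$. This set is covered by at most $3\log H+6$ intervals of the form $(y,2y]$. Lemma 3 and Corollary 1 give
$$P\le6G+P/2+8(3\log H+6)G,$$
which proves Part 1.

For the other two parts, use the parameters (7). Let $Q$ be the expected weight of the reservations of short contents that are not easy. By Lemmas 3 and 4,
$$P\le5166\,G+P/2+Q. \tag{8}$$
Each reservation counted in $Q$ has $v_{e-t}>C_t>c$ and $v_{e-t}\ge v_1=pm$. Hence
$$w\le v_{e-t}\le30w. \tag{9}$$

*Part 2.* The reservations of any one content are disjoint in time. By (1), $\mathbb E\sum_I\beta^tv_{e-t}$ is therefore at most the reactive cost per cycle, $\rho_0/p$.

By (9), a reservation counted in $Q$ with profit at most $\sigma w/4$ has $\pi(I)\le\sigma v_{e-t}/4$. Together these contribute at most $\sigma\rho_0/(4p)=G_{\rm opt}/4\le P/4$. The other profits lie in $(\sigma w/4,30w]$. Corollary 1 gives
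$$Q\le P/4+8\lceil\log(120/\sigma)\rceil G,$$
and Part 2 follows from (8).

*Part 3.* Define $V^\circ$ like $V$, but allow only reservations with $v_{e-t}\ge w$. Fix a state $x$ of positive stationary probability. Call a short content generated in state $x$ an *$x$-content*, and let $P_x$ be the expectation of $V^\circ$ for the set of all $x$-contents. By (9), $Q\le\sum_xP_x$. It suffices to show that $P_x\le360G$.

Start the chain at $X_0=x$, and let $\alpha$ be the expectation of $V^\circ$ for the $x$-contents generated in slots $0,\dots,h-1$. Returning to the cycle, let $\xi_1$ be the first visit to $x$ from slot $1$ on. Let $\xi_{k+1}$ be the first visit from slot $\xi_k+2h$ on, and put $\Xi=\mathbb E\sum_k\beta^{\xi_k}$.

The $x$-contents generated in the windows $[\xi_k,\xi_k+h)$ are relevant in disjoint periods. The strong Markov property therefore gives
$$P_x\ge\alpha\,\Xi. \tag{10}$$

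Take a schedule attaining $V^\circ$ for all $x$-contents. Each of these contents is generated in some window $[\xi_k,\xi_k+2h)$, so all reservations are active within $\bigcup_k[\xi_k,\xi_k+3h)$. By (1),
$$w\,\mathbb E\sum_I\beta^t\le\mathbb E\sum_I\beta^tv_{e-t}\le Bv_{3h}\,\Xi\le90wB\,\Xi .$$
Use policy $(\tau,\infty)$ with $\tau=\alpha/(180B)$. By (10), $\tau\,\mathbb E\sum_I\beta^t\le P_x/2$. By (3) and Lemma 2, the reservations that are not obstructed have expected weight at most $P_x/2+4(g-\tau D)$.

Now consider a download $j$, which may have been generated in any state. An $x$-content with $t_j<r_i<d_j<d_i$ is generated in the window $(\max\{t_j,d_j-h\},d_j)$. This window is determined in slot $t_j$ and has fewer than $h$ slots.

Condition on the history up to slot $t_j$, including the chain, and apply the strong Markov property at the first visit to $x$ in the window. The conditional expectation of $V^\circ$ for these contents is at most $\beta^{t_j}\alpha$. By (O2), the expected obstructed weight is at most $D\alpha/B=180\tau D$. Since $\tau D\le g$,
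$$P_x\le P_x/2+4(g-\tau D)+180\tau D\le P_x/2+180G .$$
Thus $Q\le360SG$, and Part 3 follows from (8). ∎

**Remark 1.** Part 1 uses at most $3\log H+7$ policies. They depend only on $F$, $p$ and $K$, and not on $B$ or the content statistics. The best of this short list already attains the guarantee of Part 1.

## IV. STOCHASTIC PROCESSES WITH MEMORY

We now show that the order $\Lambda$ is attained. The examples offer successive batches of growing profit. The last batch is the one worth caching, and the policies differ in whether they can recognize it.

### A. System setup

Fix positive integers $k$ and $\mu$. Put $N=9\mu2^k$, assume $p\le1/(4N)$, and let $v_n=1-\beta^n$. With probability $1/2$ the cost is *low*, meaning uniform on $[v_N,v_{N+1}]$. Otherwise it is uniform on $[2-v_{N+1},2-v_N]$. Thus $m=1$, in agreement with the formula for $v_n$.

The generator alternates between *episodes* and empty idle periods. The idle periods are independent and geometric with mean $1/\eta$. An episode draws $J\in\{1,\dots,k\}$ with $\mathbb P[J\ge j]=2^{1-j}$, so that $\mathbb E[2^J]=k+1$. It then generates batches $1,\dots,J$, where batch $j$ consists of $B$ contents with residual $N+\mu2^j$.

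The gaps $\gamma_j$ between batches $j$ and $j+1$ are independent of each other and of $J$, and satisfy
$$\mathbb P[\gamma_j\ge\mu2^j]\ge1/2,\qquad\mathbb E[\gamma_j]\le3\mu2^j. \tag{11}$$
We call this the *basic system*. Its maximum lifetime is $K=10\mu2^k+1$.

Since $\beta^{2N}\ge1/2$, a content of batch $j$ downloaded on arrival at a low cost satisfies
$$v_{N+\mu2^j}-C_t\ge(\mu2^j-1)\,p\,\beta^{2N}\ge p\mu2^j/4. \tag{12}$$

Suppose a content with residual $n$ is downloaded into a cell. Let $n'$ be the largest current residual among the contents previously placed in that cell since the last access, with $n'=0$ if none is still relevant. The *margin* of the download is $(v_n-v_{n'})^+-C_t$.

The long-term energy saved is at most the expected sum of the margins. To see this, credit a cell with a hit whenever some content placed in it since the last access is still relevant. This can only increase the saving, and each download adds an expected credit of $(v_n-v_{n'})^+$. Equality holds for policies that never evict.

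Costs are at least $v_N$, and $v_n-v_N\le v_{n-N}\le p(n-N)$ for $n\ge N$. Hence a positive margin requires
$$n>N\quad\text{and}\quad n'<n-N\le\mu2^k,\qquad\text{and it is at most }p(n-N). \tag{13}$$

Call an episode *isolated* if the idle periods on both sides last at least $K$ slots. This event has probability $1-O(\eta)$, and is independent of the episode itself, the costs and the accesses. A content has residual above $N$ for at most $\mu2^k$ slots. Downloads of such contents in other episodes therefore contribute $O(\eta)$ per episode in absolute value, uniformly over policies.

Episodes occur at a rate that does not depend on the policy. It thus suffices to compare expected margins in an isolated episode, and then to take $\eta$ small.

**Lemma 5.** In an isolated episode of the basic system, the positive margins of any causal policy have expected sum at most $8p\mu B$.

*Proof.* Fix the past, the costs, the accesses, the randomness of the policy and all the gaps. In the run with $J=j$, let $x_j$ be the number of downloads with positive margin in the $\mu2^j$ slots beginning with batch $j$. This number depends on neither $\gamma_j$ nor the actual value of $J$.

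If $J>j$, the policy acts as in that run until batch $j+1$ appears. By (13), the positive margins obtained while batch $j$ is the newest sum to at most $p\mu2^jx_j$. The expected total is therefore at most
$$\sum_j2^{1-j}\,p\mu2^j\,\mathbb E[x_j]=2p\mu\sum_j\mathbb E[x_j].$$

Consider the run with $J=k$. It has at least $x_k+\sum_{j<k}x_j\mathbb I_{\{\gamma_j\ge\mu2^j\}}$ downloads with positive margin. By (11), this has expectation at least $\frac12\sum_j\mathbb E[x_j]$.

All these downloads occur within $\Delta=\gamma_1+\dots+\gamma_{k-1}+\mu2^k$ slots, and $\mathbb E[\Delta]\le4\mu2^k$. By (13), two of them in the same cell are separated by an access or by more than $N-\mu2^k=8\mu2^k$ slots. Their expected number per cell is at most
$$1+\frac{\mathbb E[\Delta]}{8\mu2^k}+p\,\mathbb E[\Delta]\le1+\frac12+\frac19<2 .$$
Hence $\sum_j\mathbb E[x_j]\le4B$, which proves the lemma. ∎

### B. The optimal policy versus LFA

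**Theorem 2.** Let $k\ge1$, $B\ge1$ and $0<p\le2^{-k}/36$. There are an i.i.d. channel and a generator with at most $3k$ states and $K=10\cdot2^k+1$ such that $\sigma\ge2^{-k-8}$ and
$$G_{\rm opt}\ge\frac k{72}\,G_{\rm LFA}.$$
The same inequality holds with LFA replaced by the class of all causal policies that observe only the costs, the accesses, the cache and the $B$ longest outside lifetimes. These policies may have unlimited memory.

*Proof.* Take $\mu=1$. Use an idle state, states $(j,\text{last})$ for $j\le k$, and states $(j,\text{more})$ and $(j,\text{wait})$ for $j<k$. The transitions are as follows.

- The idle state moves to level $1$ with probability $\eta$.
- On entering level $j<k$, the chain chooses $(j,\text{last})$ or $(j,\text{more})$ with equal probability. At level $k$ it chooses $(k,\text{last})$. Batch $j$ is generated in this slot.
- State $(j,\text{last})$ returns to the idle state, and $(j,\text{more})$ moves to $(j,\text{wait})$.
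- State $(j,\text{wait})$ moves to level $j+1$ with probability $2^{-j-1}$.

In the idle and waiting states, the chain otherwise stays where it is. The resulting gaps satisfy (11).

In each state $(j,\text{last})$, generate one additional content of lifetime one, which we call the *tag*. The tag is not among the $B$ longest outside contents in that slot, and it has expired by the next. Every policy in the stated class therefore acts as in the basic system, and Lemma 5 applies to it.

Now consider the causal policy that acts only when a tag is generated and the cost is low. It then downloads the accompanying batch into the empty cells. By (12), its expected margin in an isolated episode is at least
$$\frac\beta2\cdot B\cdot\frac{p\,\mathbb E[2^J]}4\ge\frac{(k+1)pB}9 .$$
This is $(k+1)/72$ times the bound of Lemma 5. The ratio $k/72$ follows for small $\eta$.

An episode has at most $3B$ contents on average, and each is requested with probability at most $pK$. Its expected reactive cost is thus at most $33\cdot2^kpB$. Hence $\sigma\ge2^{-k-8}$ for small $\eta$. ∎

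Without the tags, the same computation gives $G_{\rm NC}\ge(k/72)G_{\rm opt}$. Knowledge of future contents can therefore also be worth a factor of order $\Lambda$.

### C. LFA versus LISO

LFA can use the cache to remember a signal that LISO cannot act on. The generator in the next theorem has a number of states exponential in $k$.

**Theorem 3.** Let $k\ge1$, $B\ge2$ and $0<p\le2^{-k}/(36k)$. There are an i.i.d. channel and a finite-state generator with $K=10k2^k+1$ such that $G_{\rm LFA}>0$ and
$$G_{\rm LFA}\ge\frac k{576}\,G_{\rm LISO}.$$

*Proof.* Take $\mu=k$ and deterministic gaps $\gamma_j=k2^j$. One slot before batch $1$, generate a single content with residual $N+J$, which we call the *marker*. Batch $j$ follows the marker by $\Delta_j=1+k(2^j-2)$ slots. The generator only needs to store $J$ and its position in the episode.

Consider an isolated episode. All slots in which some residual exceeds $N$ lie in a period of at most $2k2^k$ slots beginning with the marker. Throughout this period, every content of the episode has residual greater than $k2^k$. By (13), only downloads into empty cells can have positive margin.

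During this period and after the marker's slot, any LISO or LFA policy has the following property: *while a cell is empty, at most one cell is occupied, and the empty cells are filled all at once from the newest batch.* Indeed, suppose at most one cell is occupied and some content is relevant. The newest batch lives longest and has enough outside members for all the empty cells. These cells thus form identical pairs, which are all swapped or all left alone. The property follows by induction over the slots.

*LISO.* Since $B\ge2$, the marker leaves an empty cell. In each stretch between accesses, the empty cells are filled in the first slot with $C_t\le\mathcal T(0|L)$, where $L$ is the remaining lifetime of the newest batch. This is the same slot as in the basic system, where all $B$ cells are filled with the same margin. The marker has margin at most $pk$. By Lemma 5, the expected sum of positive margins is at most $8pkB+pk\le9pkB$.

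*LFA.* Set all thresholds to zero, except for
$$\mathcal T(0|N+j+1)=v_{N+1}\Big(\phi(0)-B\sum_{l\ge1}\phi(l)\Big), \tag{14}$$
$$\mathcal T(0|N+k2^j+1)=v_{N+1}\,B\,\phi(N+j-\Delta_j+1), \tag{15}$$
for $j=1,\dots,k$. Threshold (14) equals $v_{N+1}$ for an empty cache and is negative otherwise. Threshold (15) is at most $v_{N+1}$ while at most one cell is occupied. This policy never evicts, and all its margins in an isolated episode are nonnegative.

Suppose the cost is low in the slots of the marker and of batch $J$, and that no access occurs from the first of these slots through the second. Given $J$, this has probability at least $\beta^{2N}/4\ge1/8$. The marker is then downloaded by (14). While it is the only cached content, $s$ slots after its arrival, threshold (15) is positive exactly when
$$s-\Delta_j=J-j. \tag{16}$$
The newest batch can have residual $N+k2^j$ in two ways. It may be batch $j$ at $s=\Delta_j$, in which case (16) holds exactly when $j=J$. Or it may be a later batch that has aged, in which case $s-\Delta_j\ge2k$ and (16) fails.

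The policy therefore waits for batch $J$ and downloads $B-1$ of its contents. By (12), its expected margin is at least
$$\frac18(B-1)\frac{pk(k+1)}4\ge\frac{(k+1)pkB}{64}.$$
This is $(k+1)/576$ times the bound for LISO. Taking $\eta$ small completes the proof. ∎

**Corollary 2.** Fix $B$, $p$, $K$, $S$ and $\sigma_0$, and suppose that $\Lambda_0=\min\{S,\log2H,\log(2/\sigma_0)\}\ge15$. Consider all systems of Section II with this $B$ and $p$, lifetimes at most $K$, at most $S$ generator states and $\sigma\ge\sigma_0>0$. Over these systems,
$$\sup\frac{G_{\rm opt}}{G_{\rm LISO}}=\Theta(\Lambda_0)\qquad\text{and}\qquad\sup\frac{G_{\rm opt}}{G_{\rm LFA}}=\Theta(\Lambda_0).$$
If instead $S$ and $\sigma$ are unrestricted, $B\ge2$ and $H\ge72$, then $\sup G_{\rm LFA}/G_{\rm LISO}=\Theta(\log H)$. All implied constants are absolute.

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, use Theorem 2 with $k=\lfloor\Lambda_0/3\rfloor$, and Theorem 3 with the largest $k$ satisfying $36k2^k\le H$. ∎

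### D. Memory in the channel

Theorem 1 fails if the channel has memory. Let $B=1$ and $p=1/4$. In each slot, independently, generate one content of lifetime two with probability $\eta$. Thus $S=1$ and $\Lambda=1$.

Let the channel follow a stationary two-state Markov chain. In state $0$ the cost is uniform on $[1,2]$, and the chain leaves with probability $1/1000$. In state $1$ the cost is uniform on $[2,3]\cup[98,99]$, and the chain leaves with probability $1/2$. State $1$ has stationary probability $1/501$, and the cost reveals the state.

Downloading a new content saves $p\,\mathbb E[C_{t+1}\mid\text{state}]-C_t$ in expectation. This is below $-0.6$ in state $0$, and lies between $3.5$ and $4.5$ when $C_t\in[2,3]$. Hence $G_{\rm opt}=\Omega(\eta)$.

A threshold that accepts any cost of state $1$ also accepts every cost of state $0$. No fixed threshold therefore has a positive expected saving. Unless a content was generated in the previous slot, the cache is empty and LFA uses a fixed threshold. Hence $G_{\rm LFA}=O(\eta^2)$, and $G_{\rm opt}/G_{\rm LFA}$ is unbounded as $\eta\to0$.

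## V. CONCLUSIONS

For i.i.d. costs and accesses, we have determined the worst-case factor by which the energy saving of LISO or LFA can be improved. Its order is $\min\{S,\log2H,\log(2/\sigma)\}$, with or without knowledge of future contents. A large factor requires a generator with many states, long lifetimes, infrequent accesses and an optimal saving that is a small fraction of the reactive energy. When all four hold, LFA can gain a logarithmic factor over LISO, and can also lose one to the optimum.

We have not optimized the constants, and they are too large to explain the small gaps simulated in [1]. We leave open the exact constants, and whether thresholds that depend on the channel state admit a similar guarantee when the channel has memory.

## APPENDIX: PROOF OF LEMMA 4

Put $\lambda=w/(pm)\ge1$. Then $q=1/(120\lambda)$ and $8\lambda\le b\le10\lambda$.

Suppose $h=\infty$. Then $\ell=1/p<2b\le20\lambda$, so $q\ell\le1/2$ and $v_\infty=m\le20w$. There are no long contents, and the lemma holds.

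Now suppose $h=3b$ and $pb\le1/2$. Then $\ell\le6b\le60\lambda$, so $q\ell\le1/2$. The bound $v_n\le npm$ gives $v_h\le30w$ and $v_{3h}\le90w$. Also $\beta^{b/2}\ge3/4$, so
$$v_h\ge v_{b/2}\ge(b/2)\,pm\,\beta^{b/2}\ge3w\ge2c .$$

It remains to bound the weight of the long contents. Use policy $(w,\infty)$, and iterate (2) with $y=c$ for $n=b,\dots,b/2+1$. This gives
$$z_b\ge\beta^{b/2}\big(1-(1-q)^{b/2}\big)(v_{b/2}-w-c)\ge\tfrac34\big(1-e^{-1/30}\big)w\ge w/43 .$$

Say that content $i$ *spans block $k$* if $r_i\le kb$ and $d_i\ge(k+1)b$. Let $\nu_k$ be the smaller of $B$ and the number of contents spanning block $k$. In particular, $\nu_k=0$ for $k\le0$. Choosing $\nu_k$ reservations $(i,kb,(k+1)b)$ for each $k$ gives a schedule whose scores are all at least $z_b$. By (6),
$$w\,\mathbb E\sum_k\beta^{kb}\nu_k\le172\,G. \tag{17}$$

Now take any schedule, and let a reservation of a long content $i$ be active in a slot $s\in[kb,(k+1)b)$. If $r_i\le(k-1)b$, then $i$ spans block $k-1$. Otherwise $d_i\ge r_i+3b>(k+2)b$, and $i$ spans block $k+1$. At most $\nu_{k-1}+\nu_{k+1}$ such reservations are therefore active in slot $s$.

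By (1) and $\beta^b\ge1/2$, their total weight over all slots is at most
$$pm\,b\sum_{k\ge0}\beta^{kb}(\nu_{k-1}+\nu_{k+1})\le30w\sum_k\beta^{kb}\nu_k .$$
Taking expectations and applying (17) gives the bound $5160\,G$. ∎
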